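# Lower bounds for the error of saddlepoint approximations to Fisher–Bingham normalizing constants on products of spheres and Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

## Summary

Kume, Preston & Wood (2013) approximated Fisher–Bingham normalizing constants by conditioning a Gaussian vector on quadratic constraints. We consider the full Fisher–Bingham family on a product of Stiefel manifolds, none equal to $O(1)$ or $O(2)$. Unless the product is a single sphere, their approximation is too large by a factor exponential in the concentration, along an open cone of parameters. We then ask whether a different conditioning can remove this error, allowing $N$ Gaussian variables, any fixed quadratic constraints, and any quadratic exponent that is affine in the parameter. If the manifold has dimension at least three and is not a sphere, the worst-case exponential rate is at least $e^{-cN}$, where $c$ depends only on the manifold. On the two-dimensional torus the rate is positive whenever the constraints have independent gradients, but an explicit construction in 15 variables makes it arbitrarily small. Second-order corrections, where positive, leave these rates unchanged.

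*Some key words*: Directional data; Fisher–Bingham distribution; High concentration; Semidefinite relaxation; Trigonometric moment problem.

## 1. Introduction

Let $\mathcal V_{d,q}=\{X\ (d\times q):X^{\mathrm T}X=I_q\}$ and $\mathcal M=\mathcal V_{d_1,q_1}\times\cdots\times\mathcal V_{d_p,q_p}$. Throughout we exclude the factors $\mathcal V_{1,1}$ and $\mathcal V_{2,2}$, which are a pair of points and a pair of circles. A *quadratic* on $\mathcal M$ is the restriction of a polynomial of degree at most two. Choose a vector $t$ of such polynomials whose components, together with 1, form a basis of the quadratics. The Fisher–Bingham densities on $\mathcal M$ are

$$\mathcal C(\eta)^{-1}\exp\{\eta^{\mathrm T}t(x)\},\qquad \mathcal C(\eta)=\int_{\mathcal M}\exp\{\eta^{\mathrm T}t(x)\}\,\mathrm dx. \tag{1}$$

Saddlepoint approximations to $\mathcal C(\eta)$ were given by Kume & Wood (2005) for a sphere, and by Kume et al. (2013) for products of spheres and for Stiefel manifolds. Propositions 4 and 5 of the latter paper give limiting relative error zero along rays $\psi\eta$, $\psi\to\infty$, for Fisher matrix distributions and unimodal multicomponent Kent distributions. Later expansions treat high-dimensional matrix Bingham and Fisher distributions (Bagyan & Richards, 2024) and concentrated Bingham distributions on one sphere (Wu et al., 2026).

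Our purpose is to find how far good behaviour at high concentration can extend to the whole family (1). We study not only the published approximations, but all those obtained by the same method after adding auxiliary variables or further quadratic constraints. The error is measured by its exponential growth rate in $\psi$, and there are three cases.

(a) On a sphere the rate is zero.

(b) On the torus $\mathcal S_1\times\mathcal S_1$ the worst-case rate is positive for every system of constraints with independent gradients. It can be made arbitrarily small using 15 Gaussian variables.

(c) On every other $\mathcal M$, the worst-case rate with $N$ Gaussian variables is at least $e^{-cN}$, whatever the number of constraints and the size of their coefficients.

The rate turns out to be the gap of a semidefinite relaxation. The underlying link between Gaussian entropy and such relaxations is familiar from Wainwright & Jordan (2006), and (a) then follows from the classical trust-region optimality condition (Moré & Sorensen, 1983).

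The work closest to (c) is that of Scheiderer (2018), who found the first convex semialgebraic sets with no exact semidefinite description. Further examples are due to Fawzi (2021), Bettiol et al. (2021) and Bodirsky et al. (2022). Positivity of the rate can be deduced from this literature in some cases; for instance, quadratics on $SO(3)$ are quartic forms in a unit quaternion. Those results exclude exact descriptions, whereas (c) bounds the error of approximate ones. It also covers the smallest cases, $\mathcal S_1^3$, $\mathcal S_2\times\mathcal S_1$ and $\mathcal V_{3,2}$, and by (b) its dimension threshold cannot be lowered. Our proof uses the linear terms in (1); for related work on the convex hull of second moments on $\mathcal V_{3,2}$, see Zhou et al. (2026).

## 2. Representations of the normalizing constant

We begin informally. Let $P_0$, $P$ and $Q$ be maps on $\mathbb R^N$ whose components are polynomials of degree at most two. Here $P_0$ is scalar, $P$ has the same length as $t$, and $Q$ has $m$ components. Suppose that

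$$\mathcal C(\eta)=\int_{\mathbb R^N}\exp\{P_0(z)+\eta^{\mathrm T}P(z)\}\,\delta\{Q(z)\}\,\mathrm dz, \tag{2}$$

where $\delta$ is the Dirac function. Adding $\theta^{\mathrm T}Q(z)$ to the exponent does not change (2). If the exponent becomes strictly concave, then (2) is a known multiple of the density of $Q(z)$ at zero, with $z$ Gaussian. Put

$$K(\eta,\theta)=\log\int_{\mathbb R^N}\exp\{P_0(z)+\eta^{\mathrm T}P(z)+\theta^{\mathrm T}Q(z)\}\,\mathrm dz .$$

The saddlepoint approximation to that density gives

$$\hat{\mathcal C}(\eta)=(2\pi)^{-m/2}|K''(\eta,\hat\theta)|^{-1/2}\exp\{K(\eta,\hat\theta)\}R(\eta), \tag{3}$$

where primes denote derivatives in $\theta$, $K'(\eta,\hat\theta)=0$, and $R$ is a correction factor. Kume et al. (2013) take $R=1$, $1+T$ or $\exp(T)$, where $T$ is the second-order term in their formula (8).

Formally, we call $(P_0,P,Q)$ a *representation in $N$ variables* if

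(i) $P$ maps $Z=\{z\in\mathbb R^N:Q(z)=0\}$ onto $t(\mathcal M)$;

(ii) the components of $Q$ are linearly independent, and the saddlepoint equation has a solution for every $\eta$.

A point $z\in Z$ with $P(z)=t(x)$ is a *lift* of $x$. The representation is *regular* if the derivative of $Q$ has rank $m$ throughout $Z$. Our lower bounds do not require (2) to hold.

The saddlepoint equation is solvable for all $\eta$ if some nonsingular Gaussian distribution has $E\{Q(z)\}=0$, and $E\|z\|^2$ is bounded over all distributions with $E\{Q(z)\}=0$. This is checked in §S1.

*Case 1: the original approximations.* Take $z=x$, $P=t$ and $P_0=\sum q_i\log2$, and let $Q$ list the distinct entries of the matrices $X_i^{\mathrm T}X_i-I_{q_i}$. This representation is regular, and (3) gives formulae (13) and (16) of Kume et al. (2013).

*Case 2: enlarged systems.* One may adjoin products of coordinates, quaternions, half-angles or the missing columns of an orthogonal matrix. One may also impose redundant equations, such as $XX^{\mathrm T}=I_d$ on $\mathcal V_{d,d}$. Redundancy can destroy regularity while leaving (3) well defined.

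## 3. Saddlepoint approximations at high concentration

### 3·1. *The exponential rate*

Define

$$h(\eta)=\max_{x\in\mathcal M}\eta^{\mathrm T}t(x),\qquad \hat h(\eta)=\sup\big[E\{\eta^{\mathrm T}P(z)\}:E\{Q(z)\}=0\big],$$

where the supremum is over distributions with finite second moments. Point masses on $Z$ show that $\hat h\geqslant h$.

**Proposition 1.** *For any representation and any $\eta$, if $\log R(\psi\eta)=o(\psi)$ then*

$$\lim_{\psi\to\infty}\frac1\psi\log\frac{\hat{\mathcal C}(\psi\eta)}{\mathcal C(\psi\eta)}=\hat h(\eta)-h(\eta)=:\gamma(\eta)\in[0,\infty].$$

*The condition on $R$ holds for $R=1$ and $R=\exp(T)$. For $R=1+T$, either it holds or $\hat{\mathcal C}(\psi\eta)\leqslant0$ for all large $\psi$. If $\hat h(\eta)<\infty$, there is a $\theta$ such that*

$$\hat h(\eta)-\eta^{\mathrm T}P(z)-\theta^{\mathrm T}Q(z)\geqslant0\qquad(z\in\mathbb R^N). \tag{4}$$

We call $\gamma^*=\sup_{\|\eta\|\leqslant1}\gamma(\eta)$ the *worst-case rate* of the representation.

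### 3·2. *The original approximations*

In Case 1, let $x_*$ be a global mode. Let $\theta_*$ be the unique multiplier for which $\eta^{\mathrm T}t+\theta_*^{\mathrm T}Q$ is stationary at $x_*$. For a symmetric matrix $C_*$,

$$h(\eta)-\eta^{\mathrm T}t(z)-\theta_*^{\mathrm T}Q(z)=\tfrac12(z-x_*)^{\mathrm T}C_*(z-x_*).$$

Then $\gamma(\eta)=0$ if and only if $C_*$ is positive semidefinite. Sufficiency follows by taking expectations. For necessity, the left side of (4) vanishes at $x_*$, which forces $\theta=\theta_*$. This is the usual certificate of exactness for a semidefinite relaxation; see Tang et al. (2026) for sufficient conditions on Stiefel manifolds.

On a sphere, the lines joining $x_*$ to other points are dense among all lines through $x_*$. Hence $C_*$ is positive semidefinite and $\gamma^*=0$. On other manifolds the criterion fails for familiar models.

*Example 1.* Consider the bivariate von Mises density with exponent $\psi(3a+3b-2ab)$, where $a=\cos\alpha$ and $b=\cos\beta$. The exponent is strictly increasing in each of $a,b\in[-1,1]$, so there is only one local maximum. It is nondegenerate, and $h=4$. The identity

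$$17/4-(3a+3b-2ab)=(a+b-3/2)^2+(1-a^2)+(1-b^2)$$

gives $\hat h\leqslant17/4$. Equality is attained by setting the sine coordinates to zero and $a=(3+7^{1/2}\xi)/4$, $b=(3-7^{1/2}\xi)/4$, with $\xi$ standard normal. Thus $\hat{\mathcal C}/\mathcal C=\exp\{\psi/4+o(\psi)\}$.

*Example 2.* On $\mathcal V_{d,q}$ with $d>q\geqslant2$, take the matrix Bingham exponent $\psi\sum_jX_{1j}^2$. Here $h=1$, while $\hat h=q$ is attained by a standard normal first row with all other rows zero. Thus $\hat{\mathcal C}/\mathcal C=\exp\{(q-1)\psi+o(\psi)\}$.

Gaps like that in Example 2 can sometimes be closed by redundant constraints (Anstreicher & Wolkowicz, 2000). This is one reason for allowing Case 2.

### 3·3. *Consequences for inference*

Suppose that $\gamma^*>0$. Since $\hat h$ is lower semicontinuous, $\{\eta:\gamma(\eta)>0\}$ is a nonempty open cone. Almost every $\eta$ gives a unique global mode, because the convex function $h$ is differentiable almost everywhere. By Sard's theorem that mode is almost always nondegenerate. The failure therefore occurs at asymptotically normal distributions.

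For $\eta$ in this cone and $R$ as in Proposition 1, the approximate loglikelihood per observation at $\psi\eta$ is at most $\psi h(\eta)-\log\hat{\mathcal C}(\psi\eta)$, which tends to $-\infty$. Hence, for large $\psi$ and $R=1$ or $\exp(T)$, the approximate likelihood prefers the uniform distribution to $\psi\eta$ for every sample. This includes samples drawn from the distribution with parameter $\psi\eta$.

## 4. Theoretical results

We now give the lower bounds. The proofs of all five propositions are in the Supplementary material below.

**Proposition 2.** *Suppose that $\mathcal M$ has dimension at least three and is not a sphere. There is a constant $c$, depending only on $\mathcal M$ and the basis $t$, such that every representation in $N$ variables, regular or not, satisfies*

$$\gamma^*\geqslant e^{-cN}.$$

The proof rests on the fact that some affine section of $\mathcal M$ has a cusp. Along the cusp there is a nonnegative quadratic that grows linearly with distance, whereas a sum of squares of smooth functions vanishing there grows at most quadratically. Inequality (4) supplies such sums of squares up to an error controlled by $\gamma^*$. Since $\mathcal M$ is homogeneous, the cusp can be moved to a point near which the lifts are analytic.

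The use of symmetry to reach a smooth point follows Scheiderer (2018) and Fawzi (2021). Singular and nearly singular curves appear as obstructions to particular relaxations in Gouveia & Netzer (2011) and Scheiderer (2011).

The only remaining manifold is the torus, where the obstruction is different.

**Proposition 3.** *Every regular representation of $\mathcal S_1\times\mathcal S_1$ has $\gamma^*>0$.*

Propositions 2 and 3 and §3·2 show that *a regular representation with $\gamma^*=0$ exists if and only if $\mathcal M$ is a sphere.*

These results concern the full family (1), with constraints that do not depend on $\eta$. They do not rule out accuracy on subfamilies, or methods such as Laplace approximation about a numerically located mode. We do not claim that the order $e^{-cN}$ is sharp.

## 5. A representation for the torus

By Proposition 2, a rate below $\epsilon$ requires at least $c^{-1}\log(1/\epsilon)$ variables on a manifold of dimension three or more that is not a sphere. On the torus a fixed number suffices. The reason is the following solution of a truncated moment problem, in which the torus consists of pairs $(x,y)$ of complex numbers of modulus one.

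**Proposition 4.** *Let $L$ be a real linear functional on the quadratics on the torus, extended complex-linearly, with $L(1)=1$. Then $L$ is the expectation under a probability distribution on the torus if and only if $L(|f|^2)\geqslant0$ for every $f$ in each of the complex spaces*

$$\mathcal A=\operatorname{span}(1,x,\bar x,y,\bar y),\qquad\mathcal B=\operatorname{span}(1,x,y,xy).$$

The original approximation enforces the condition on $\mathcal A$ only. The condition on $\mathcal B$ can be enforced with half-angle variables, whose role resembles that of two-torsion points on curves in Baldi et al. (2024).

Take $z=(x,y,u,v,w)\in\mathbb C^4\times\mathbb R^7$ and $P(z)=t(x,y)$, and impose the 13 real constraints

$$|u|^2=|v|^2=1,\qquad x=uv,\qquad y=u\bar v, \tag{5}$$

$$\big(|x|^2-1,\ |y|^2-1,\ xy-u^2,\ x\bar y-v^2\big)=\epsilon(w_1,\ldots,w_6), \tag{6}$$

$$\|w\|^2=1, \tag{7}$$

where the left side of (6) is regarded as a vector in $\mathbb R^6$.

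**Proposition 5.** *For $0<\epsilon\leqslant1$ and a suitable constant $P_0$, equations (5)–(7) define a regular representation of the torus in 15 variables. It satisfies (2) exactly and has $0<\gamma^*\leqslant c\epsilon$, where $c$ does not depend on $\epsilon$.*

## Supplementary material

We use the following standard facts. For the first two see Bochnak et al. (1998, Ch. 2), and for the third see Ben-Tal & Nemirovski (2001).

* A semialgebraic function of $\psi$ is either eventually zero or asymptotic to $a\psi^b$ with $a\ne0$.
* *Łojasiewicz's inequality.* If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f=0$ wherever $g=0$, then $|f|^j\leqslant\kappa|g|$ for some $j$ and $\kappa$.
* A strictly feasible semidefinite program with finite value has a dual solution with the same value.
* *Markov's inequality.* A polynomial $f$ of degree at most $D$ satisfies $\max|f'|\leqslant D^2\max|f|$ on $[-1,1]$.
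* *Schottky's theorem.* A holomorphic function on the unit disc that omits the values 2 and 3, and has modulus at most 1 at the origin, is bounded by an absolute constant on the disc of radius $1/2$.

Below, $c$ denotes a positive constant that depends only on $\mathcal M$ and $t$ and may change from line to line.

### S1. *Proof of Proposition 1*

Write $\tilde z=(1,z^{\mathrm T})^{\mathrm T}$. The matrices $Y=E(\tilde z\tilde z^{\mathrm T})$ are exactly the positive-semidefinite matrices with $Y_{00}=1$, and each arises from a possibly singular Gaussian distribution. Call $Y$, or the distribution, feasible if $E(Q)=0$.

Let $G$ be a feasible nonsingular Gaussian distribution with entropy $H(G)$. Nonnegativity of the Kullback–Leibler divergence gives

$$E_G(P_0+\eta^{\mathrm T}P)+H(G)\leqslant K(\eta,\hat\theta)=:\hat K(\eta). \tag{S1}$$

Equality holds for the tilted distribution, whose density is proportional to $\exp(P_0+\eta^{\mathrm T}P+\hat\theta^{\mathrm T}Q)$ and which is feasible by the saddlepoint equation. Hence

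$$\psi E_G(\eta^{\mathrm T}P)+E_G(P_0)+H(G)\leqslant\hat K(\psi\eta)\leqslant\psi\hat h(\eta)+\hat K(0).$$

A positive-definite feasible $Y$ exists, so such matrices are dense in the feasible set. It follows that $\hat K(\psi\eta)/\psi\to\hat h(\eta)$. Strict feasibility also gives (4), by duality. Clearly $\psi^{-1}\log\mathcal C(\psi\eta)\to h(\eta)$.

The matrix $K''$ is the covariance matrix of $Q$ under a nonsingular Gaussian distribution. It is nonsingular by (ii), since a constant linear combination of the components of $Q$ has mean zero at the saddlepoint and so vanishes. Thus $\hat\theta$ is unique. The derivatives of $K$ are rational, so $\hat\theta$, $|K''|$ and $T$ are semialgebraic in $\psi$. Therefore $\log|K''|=O(\log\psi)$, and the assertion about $1+T$ follows.

A centred quadratic polynomial in Gaussian variables, with unit variance, has the form $\sum\{\lambda_i(\xi_i^2-1)+b_i\xi_i\}$, where the $\xi_i$ are independent standard normal and $\sum(2\lambda_i^2+b_i^2)=1$. Its cumulants of each order are bounded. By polarization the standardized joint cumulants of $Q$ are bounded, and hence so is $T$. This proves the proposition.

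Finally, under the sufficient condition in §2, the feasible $Y$ form a compact set containing a positive-definite matrix. Since $H(G)=\tfrac12\log|Y|+\text{constant}$, the left side of (S1) has a nonsingular maximizer. The Lagrange equations say that its log density is $P_0+\eta^{\mathrm T}P+\theta^{\mathrm T}Q$ plus a constant. This $\theta$ solves the saddlepoint equation. ∎

### S2. *Proof of Proposition 2*

Let $\nu=\dim\mathcal M$, and let $x^0\in\mathcal M$ be the point whose $i$th factor consists of the first $q_i$ columns of $I_{d_i}$.

**Lemma S1.** *There are quadratics $g_1,g_2$ and a real-analytic curve $\chi(\tau)$ in $\mathcal M$, defined near $\tau=0$, such that $g_2\geqslant0$ on $\mathcal M$, $g_1\geqslant0$ wherever $g_2=0$, and*

$$\chi(0)=x^0,\qquad\chi'(0)=0,\qquad g_2\{\chi(\tau)\}=0,\qquad g_1\{\chi(\tau)\}=\tau^2+O(\tau^4).$$

*Proof.* Let $x_j$ run through the columns of all the factors. The functions $r_j=\|x_j-x_j^0\|^2=2-2x_j^{\mathrm T}x_j^0$ and $r=\sum r_j$ are affine on $\mathcal M$. Put $\ell=\sum\lambda_jr_j$.

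The function $\ell$ vanishes to second order at $x^0$, and its second-order part is diagonal in the usual tangent coordinates. The diagonal coefficients are $\lambda_j+\lambda_k$ for each pair of columns in one factor, and $\lambda_j$, repeated $d_i-q_i$ times, for each column of factor $i$. As $\mathcal M$ is neither a sphere nor $\mathcal V_{2,2}$, two of these linear forms in $\lambda$ are not proportional. We can therefore choose $\lambda$ to make the second-order part nonsingular and indefinite.

Since $\nu\geqslant3$, after changing the sign of $\lambda$ if necessary, there are affine functions $y_1,\ldots,y_\nu$, forming local coordinates centred at $x^0$, in which

$$\ell=y_2^2-y_1y_3+\sum_{j>3}\pm y_j^2+O(\|y\|^3).$$

Set $g_2=\ell^2+(y_3-\kappa r)^2+\sum_{j>3}y_j^2$. Near $x^0$, the equations $y_3=\kappa r$ and $y_j=0$ for $j>3$ define an analytic surface with coordinates $(y_1,y_2)$. On this surface $\ell$ is $y_2^2$ plus terms of order at least three. The coefficient of $y_1^3$ is $b_0-\kappa b_1$, where $b_0$ does not depend on $\kappa$ and $b_1>0$ is the coefficient of $y_1^2$ in $r$. Choose $\kappa$ so that $b_0-\kappa b_1=-1$.

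By the Weierstrass preparation theorem, the equation $\ell=0$ on the surface is locally

$$\{y_2-\phi_1(y_1)\}^2=y_1^3\phi_2(y_1),$$

with $\phi_1,\phi_2$ analytic, $\phi_1=O(y_1^2)$ and $\phi_2(0)=1$. Hence $y_1\geqslant0$ on $\{g_2=0\}$ near $x^0$. Define $\chi$ on the surface by $y_1=\tau^2$ and $y_2=\phi_1(\tau^2)+\tau^3\phi_2(\tau^2)^{1/2}$. Take $g_1=y_1+\kappa'r$, with $\kappa'>0$ so large that $g_1\geqslant0$ outside the neighbourhood just used. Since $r\{\chi(\tau)\}=O(\tau^4)$, the lemma follows. ∎

We next normalize the auxiliary variables. The affine functions that are bounded on $Z$, regarded as functions on $Z$, have a basis $1,u_1,\ldots,u_k$ with $k\leqslant N$. The closure of $u(Z)$ is compact and affinely spans $\mathbb R^k$. Choose a simplex of largest volume with vertices in this closure, and change basis so that its vertices are $0,e_1,\ldots,e_k$. Maximality gives $|u_i|\leqslant1$ on $Z$. Evaluation at the vertices gives

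$$\sup_Z\|a+Au\|\leqslant H\quad\Longrightarrow\quad\|a\|\leqslant H,\quad\|Ae_i\|\leqslant2H. \tag{S2}$$

Fix a rational chart $s\mapsto x(s)$ of $\mathcal M$, defined on a neighbourhood of $[-2,2]^\nu$. A rescaled Cayley transform provides one.

**Lemma S2.** *There are $\rho\in[e^{-cN},1/8]$, a real point $s_0\in[-3/2,3/2]^\nu$ and a holomorphic map $U$ from $\{s\in\mathbb C^\nu:\|s-s_0\|_1<\rho\}$ to $\mathbb C^k$ with $|U_i|\leqslant c$, having the following property. For all $s$ in a dense subset of some real neighbourhood of $s_0$, there is a lift $z$ of $x(s)$ with $U(s)=u(z)$.*

*Proof.* We first find polynomial equations for suitable lifts, using the deformation technique of the critical point method (Basu et al., 2006). Let $e(s)$ be a common denominator of $t\{x(s)\}$ with no zeros on $[-2,2]^\nu$. The polynomial

$$F(s,z)=\|Q(z)\|^2+e(s)^2\|P(z)-t\{x(s)\}\|^2$$

has degree at most 4 in $z$ and at most $c$ in $s$. For $\lambda>0$, let $z_\lambda$ minimize $\lambda F(s,z)+\sum z_j^6/6$. Comparison with a lift of $x(s)$ shows that $z_\lambda$ stays bounded as $\lambda\to\infty$, and that every limit point is a lift. Moreover, $z_\lambda$ satisfies

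$$z_j^5=-\lambda\,\partial F/\partial z_j\qquad(j=1,\ldots,N). \tag{S3}$$

Let $\mu(z)$ be the vector of the $5^N$ monomials with all exponents at most 4. Each use of (S3) lowers the degree in $z$ of a monomial by at least two. At most $2N$ rounds of substitution therefore give $u_i(z)\mu(z)=B_i(s,\lambda)\mu(z)$ at every solution of (S3), where $B_i$ is a polynomial matrix of degree at most $cN$ in $s$.

Since $\mu(z)\ne0$, the polynomial $\det\{yI-B_i(s,\lambda)\}$ vanishes at $y=u_i(z_\lambda)$. Let $p_i(s,y)\not\equiv0$ be its leading coefficient in $\lambda$, which has degree at most $cN5^N$. Letting $\lambda\to\infty$ along a subsequence, we find that for every $s\in[-2,2]^\nu$ there is a lift $z$ of $x(s)$ with

$$p_i\{s,u_i(z)\}=0\qquad(i=1,\ldots,k). \tag{S4}$$

Replace $p_i$ by its squarefree part and remove any factors $y-2$ and $y-3$. This preserves (S4), because $|u_i|\leqslant1$ on $Z$. Let $\Delta(s)$ be the product, over $i$, of $p_i(s,2)$, $p_i(s,3)$, and the leading coefficient and discriminant of $p_i$ in $y$. Then $\Delta$ is a nonzero polynomial of degree at most $D=e^{cN}$.

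Let $s_1$ maximize $|\Delta|$ on $[-1,1]^\nu$. Markov's inequality and Taylor's formula give, for complex $s$,

$$|\Delta(s)-\Delta(s_1)|\leqslant|\Delta(s_1)|\{\exp(D^2\|s-s_1\|_1)-1\}.$$

So $\Delta$ has no zero in the complex ball $\|s-s_1\|_1<4\rho$, where $\rho=1/(8D^2)$. On this ball the roots of each $p_i$ are holomorphic functions that omit 2 and 3.

There are finitely many ways to choose one root for each $i$. By (S4), at every real $s$ with $\|s-s_1\|_1<\rho$, one of these choices equals $u(z)$ for a lift $z$ of $x(s)$. Some choice $U$ therefore does so on a set dense in a real open set. Take $s_0$ in both of these sets. Then $|U_i(s_0)|\leqslant1$, and Schottky's theorem on complex lines through $s_0$ bounds $U_i$ on the ball of radius $\rho$ about $s_0$. ∎

We can now prove the proposition. Assume that $\gamma^*<1$, and take any $\bar\gamma\in(\gamma^*,1)$.

The compact group $\prod O(d_i)$ acts transitively on $\mathcal M$ and preserves the quadratics. We may therefore translate $g_1$, $g_2$ and $\chi$ so that $\chi(0)=x(s_0)$, with all associated constants uniform in $s_0$. In the chart, $\chi(\tau)=x\{s(\tau)\}$, where $s(\tau)$ is holomorphic on a disc of fixed radius and $\|s(\tau)-s_0\|_1\leqslant c|\tau|^2$.

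By Łojasiewicz's inequality, $\max(-g_1,0)^{b+1}\leqslant\kappa_0g_2$ on $\mathcal M$, for constants $b\geqslant1$ and $\kappa_0$ depending only on $\mathcal M$. Put

$$\delta=\bar\gamma^{1/(b+1)},\qquad f=g_1+\delta+\kappa_0\delta^{-b}g_2.$$

Considering separately $g_1\geqslant-\delta$ and $g_1<-\delta$ shows that $f\geqslant0$ on $\mathcal M$. Write $f=f_0-\eta^{\mathrm T}t$. Then $\|\eta\|\leqslant c\delta^{-b}$ and $\hat h(\eta)\leqslant f_0+\bar\gamma\|\eta\|$.

By (4), $f_0+\bar\gamma\|\eta\|-\eta^{\mathrm T}P-\theta^{\mathrm T}Q$ is nonnegative on $\mathbb R^N$ for some $\theta$. It is therefore a sum of squares of affine functions. This sum is bounded on $Z$, so each of those functions is bounded on $Z$. Hence there are a real vector $a$ and a real matrix $A$ such that

$$f(x)+\bar\gamma\|\eta\|=\|a+Au(z)\|^2 \tag{S5}$$

whenever $z$ is a lift of $x$. By Lemma S2 and analytic continuation, $U$ is real at the real points of its domain, and (S5) holds there with $x=x(s)$ and $U(s)$ in place of $u(z)$.

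Put $v(\tau)=a+AU\{s(\tau)\}$. This is holomorphic for $|\tau|\leqslant\rho_1=\rho/c$. By (S2) it is bounded there by $H=cN\delta^{-b/2}\geqslant1$. Also $v'(0)=0$, and for real $\tau$,

$$\|v(\tau)\|^2=g_1\{\chi(\tau)\}+\delta',\qquad\delta'=\delta+\bar\gamma\|\eta\|\leqslant c\delta. \tag{S6}$$

Differentiating (S6) twice at zero gives

$$1=v(0)^{\mathrm T}v''(0)\leqslant c\delta^{1/2}\|v''(0)\|. \tag{S7}$$

Let $j=2+\lceil\log_2H\rceil$. By Cauchy's estimates, the Taylor polynomial of $v$ of degree $j$ is within distance 1 of $v$ on $[-\rho_1/2,\rho_1/2]$. By (S6) it is bounded by $c$ on that interval. Two applications of Markov's inequality to its scalar projections give $\|v''(0)\|\leqslant cj^4\rho^{-2}$.

Since $j^4\leqslant c(N/\delta)^{1/4}$, inequality (S7) yields $1\leqslant c(N\delta)^{1/4}\rho^{-2}$. Thus $\delta\geqslant e^{-cN}$, and so $\bar\gamma\geqslant e^{-cN}$ with a larger $c$. Letting $\bar\gamma$ decrease to $\gamma^*$ completes the proof. ∎

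### S3. *Proof of Proposition 3*

Use angles $(\alpha,\beta)$, and consider the points $x_j=(\alpha_j,2\alpha_j)$ with $\alpha_j=2^{-j}$, $j\geqslant1$. Let $J_j$ be the space of quadratics whose value and gradient on the torus vanish at $x_j$.

We first show that the values and gradients of a quadratic can be prescribed freely at any three of these points, $x_i,x_j,x_k$. Multiply one of $1-\cos(\alpha-\alpha_j)$ and $1-\cos(\beta-2\alpha_j)$ by one of the two corresponding functions for $k$. The four products lie in $J_j\cap J_k$ and are positive at $x_i$. The differences between their logarithmic gradients at $x_i$ include $(a_j,-b_j)$ and $(a_k,-b_k)$, where

$$a_j=\cot\{(\alpha_i-\alpha_j)/2\},\qquad b_j=\cot(\alpha_i-\alpha_j).$$

These two vectors are independent, because $b_j/a_j=[1-\tan^2\{(\alpha_i-\alpha_j)/2\}]/2$ and $|\alpha_i-\alpha_j|\ne|\alpha_i-\alpha_k|$. So $J_j\cap J_k$ realizes every value and gradient at $x_i$, which proves the claim. In particular, for distinct indices,

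$$J_i+J_j=\{\text{all quadratics}\},\qquad J_k=(J_k\cap J_i)+(J_k\cap J_j). \tag{S8}$$

The function $r_j=\|x-x_j\|^2$, computed in $\mathbb R^4$, is affine on the torus. Adding a large multiple of $r_j$ to an element of $J_j$ makes it nonnegative. The same holds for $r_ir_j$ and $J_i\cap J_j$. Both spaces are therefore spanned by their nonnegative elements.

Suppose that a regular representation has $\gamma^*=0$, and fix lifts $z_j$ of the $x_j$. Call $f_0+\eta^{\mathrm T}P+\theta^{\mathrm T}Q$ an *extension* of $f=f_0+\eta^{\mathrm T}t$. By (4), every nonnegative $f$ has an extension that is nonnegative on $\mathbb R^N$. If $f(x_j)=0$, this extension is stationary at $z_j$.

By linearity, every $f\in J_j$ has an extension $\sigma_j(f)$ stationary at $z_j$. By regularity it is unique, so $\sigma_j$ is linear. Further, $\sigma_i$ and $\sigma_j$ agree on the nonnegative elements of $J_i\cap J_j$, and hence on all of $J_i\cap J_j$.

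By (S8), $\sigma_1$ and $\sigma_2$ combine into a linear map $\sigma$ that assigns an extension to every quadratic, and $\sigma=\sigma_j$ on $J_j$ for all $j$. Write $\sigma(f)(z)=\tilde z^{\mathrm T}W(f)\tilde z$ with $W(f)$ symmetric. For $f\in J_j$ the value and gradient of $\sigma(f)$ vanish at $z_j$, so $W(f)\tilde z_j=0$.

For $i\ne j$, writing the constant 1 as an element of $J_i+J_j$ gives $\tilde z_i^{\mathrm T}W(1)\tilde z_j=0$. On the other hand, $\tilde z_j^{\mathrm T}W(1)\tilde z_j=1$. The infinitely many vectors $\tilde z_j\in\mathbb R^{N+1}$ are therefore linearly independent, a contradiction. ∎

### S4. *Proof of Proposition 4*

Necessity is clear. The functionals satisfying the conditions form a compact convex set, so for sufficiency we may take $L$ to be an extreme point. The conditions are invariant under rotation of either circle, under $y\mapsto\bar y$, and under interchange of $x$ and $y$.

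Equip $\mathcal A$ and $\mathcal B$ with the semidefinite form $L(f\bar g)$, and write $f\equiv g$ if $f-g$ is null. Let $\Sigma_x$ be the covariance matrix of $(\operatorname{Re}x,\operatorname{Im}x)$ computed formally from $L$, and define $\Sigma_y$ likewise.

*Step 1.* Suppose that $y\equiv\omega(x)$, where $\omega\in\operatorname{span}(\bar x,1,x)$ has modulus one on the circle. The Toeplitz matrix of the moments $L(x^j)$, $|j|\leqslant2$, is positive semidefinite. By the Carathéodory–Toeplitz theorem they are the moments of a distribution on the circle. Its image under $x\mapsto\{x,\omega(x)\}$ represents $L$. This covers the case $\Sigma_y=0$ and, by symmetry, the case $\Sigma_x=0$.

*Step 2.* Suppose that both matrices have rank one. After rotations, $\operatorname{Re}x\equiv\cos\alpha$ and $\operatorname{Re}y\equiv\cos\beta$ for constants with $\sin\alpha\sin\beta\ne0$. Then $L$ is determined by its values on $1$, $\operatorname{Im}x$, $\operatorname{Im}y$ and $\operatorname{Im}x\operatorname{Im}y$. It is thus a signed measure on the four points $(e^{\pm i\alpha},e^{\pm i\beta})$. Applying $L$ to $|(x-e^{\pm i\alpha})(y-e^{\pm i\beta})|^2$ shows that each weight is nonnegative.

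*Step 3.* By symmetry we may now assume that $\Sigma_x$ is nonsingular and $\Sigma_y\ne0$. The form on $\mathcal B$ then has rank at least three. Otherwise both $(1,x,y)$ and $(y,xy,1)=y(1,x,\bar y)$ would be dependent modulo null vectors. The centred versions of $y$ and $\bar y$ would then be nonzero multiples of the centred version of $x$. Conjugation would make the centred versions of $x$ and $\bar x$ proportional, contradicting the nonsingularity of $\Sigma_x$.

The form on $\mathcal A$ has rank exactly three. To see this, suppose that its rank is at least four. Functionals on the 13-dimensional space of quadratics correspond to real symmetric $5\times5$ matrices subject to two linear equations. Those whose null space in $\mathcal A$ contains that of $L$ form a space of dimension at least $10-2=8$.

In the basis $1+xy$, $i(1-xy)$, $x+y$, $i(x-y)$, the form of any such functional on $\mathcal B$ is real symmetric. Preserving the null space of $L$ in $\mathcal B$, which has dimension at most one, imposes at most four more real equations. So some $L'\ne0$ preserves both null spaces and has $L'(1)=0$. Then $L\pm\epsilon L'$ satisfy the conditions for small $\epsilon$, contradicting extremality.

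It follows that $y\equiv\omega(x)=g_{-1}\bar x+g_0+g_1x$ for some complex coefficients.

*Step 4.* If $g_{-1}=0$, then $y-g_0-g_1x$ is null in $\mathcal B$. So is $x-\bar g_0xy-\bar g_1y$, which has the same modulus. They must be proportional, so $g_0=0$ and $|g_1|=1$, and Step 1 applies. The case $g_1=0$ follows on conjugating $y$.

Finally, suppose that $g_{-1}g_1\ne0$. Then $\phi=|\omega|^2-1$ is a real trigonometric polynomial of degree exactly two, and $L(\phi)=0$. The Laurent polynomials in $x$ modulo $\phi$ form an algebra with basis $\bar x,1,x,x^2$. The restriction of $L$ to functions of $x$ induces a functional $\tilde L$ on this algebra.

The substitution $y\mapsto\omega$, $\bar y\mapsto\bar\omega$ is a homomorphism into the algebra. It carries $L$ to $\tilde L$ on products of two elements of $\mathcal A$, and hence on all quadratics. It maps $\mathcal B$ onto the algebra, since $1,x,\omega,x\omega$ span it. Therefore $\tilde L(|f|^2)\geqslant0$ for every Laurent polynomial $f$.

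By Herglotz's theorem, $\tilde L$ is given by a distribution on the circle. As $\tilde L(\phi^2)=0$, this distribution is supported where $|\omega|=1$. Its image under $x\mapsto\{x,\omega(x)\}$ represents $L$. ∎

### S5. *Proof of Proposition 5*

Equations (5) make the left side of (6) vanish, so $w=(0,\ldots,0,\pm1)$ on $Z$. The map $(u,v)\mapsto(uv,u\bar v)$ is a two-to-one homomorphism onto the torus, which gives (i).

On $Z$, the Jacobian of the constraints with respect to $|u|,|v|,x,y,w$ is block triangular, and its determinant has constant nonzero modulus. The constraints therefore have independent gradients, and the image of $\delta\{Q(z)\}\,\mathrm dz$ is a constant multiple of Lebesgue measure on the torus. Thus (2) holds for a suitable constant $P_0$.

The constraints hold in expectation when $x,y,u,v,w$ are independent, the first four being circular complex normal with mean zero and unit variance, and $w\sim\mathcal N_7(0,I_7/7)$. Every feasible distribution has $E\|z\|^2\leqslant7$. Hence (ii) holds.

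Next, suppose that a distribution of $(x,y,u,v)$ satisfies (5) and (6) in expectation with $\epsilon=0$. Taking expectations of polynomials of degree at most two in $(x,y)$ defines a functional $L$ on the quadratics on the torus. It is nonnegative on $|f|^2$ for $f\in\mathcal A$. Expanding both sides and using (5) and (6) gives

$$L(|c_0+c_1x+c_2y+c_3xy|^2)=E|c_0\bar u+c_1v+c_2\bar v+c_3u|^2\geqslant0.$$

By Proposition 4, $E\{\eta^{\mathrm T}t(x,y)\}\leqslant h(\eta)$.

For $\epsilon>0$, let $Y$ be the real moment matrix of $(1,x,y,u,v)$ under a feasible distribution. Since $\|E(w)\|\leqslant1$, it satisfies the linear equations for $\epsilon=0$ to within $\epsilon$. Some symmetric $Y'$ with $Y'_{00}=1$ and $\|Y'-Y\|\leqslant c\epsilon$ therefore satisfies them exactly.

The Gaussian distribution above gives a fixed positive-definite solution $Y_0$ of the same equations. Mixing $Y'$ with $Y_0$, with weight $\min(1,c\epsilon)$ on $Y_0$, gives a positive-semidefinite solution within $c\epsilon$ of $Y$. Consequently $\hat h(\eta)\leqslant h(\eta)+c\epsilon\|\eta\|$, so $\gamma^*\leqslant c\epsilon$. Positivity of $\gamma^*$ follows from Proposition 3. ∎
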